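# A Short Convergence Proof for the Feasibility Pump and Its Outer Approximation Variant

Claude

*Autonomous unpublished manuscript*

**Abstract** Bonami, Cornuéjols, Lodi and Margot proved that their enhanced Feasibility Pump decides the feasibility of a differentiable mixed integer nonlinear program with a convex region and bounded integer variables. Combined with outer approximation, it solves the program to a prescribed tolerance if, in addition, the objective is convex and the continuous subproblems satisfy a constraint qualification. We derive these results from two short computations of directional derivatives, using neither multipliers nor a separation theorem. As in the original analysis, subproblems are assumed to be solved exactly.

## 1 Introduction

Consider the mixed integer nonlinear program

$$(MINLP)\quad \begin{cases}\min f(x,y)\\ g(x,y)\le b\\ x\in\mathbb Z^{n_1},\ y\in\mathbb R^{n_2},\end{cases}$$

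where $f$ and $g_1,\dots,g_m$ are differentiable everywhere. We write $z=(x,y)$ and $S=\{z\in\mathbb R^{n_1+n_2}: g(z)\le b\}$. The region $S$ can be convex even when some of the $g_j$ are not.

Bonami, Cornuéjols, Lodi and Margot [1] adapted the Feasibility Pump (FP) of Fischetti, Glover and Lodi [3] to this problem and proved three convergence theorems. Theorem 1 concerns cycling in a basic pump, and Theorem 2 the exactness of an enhanced pump. Theorem 3, the most substantial, concerns an optimization algorithm that interleaves the enhanced pump with the Outer Approximation (OA) of Duran and Grossmann [2]. We prove all three and keep their numbering.

The only proof of Theorem 3 that we know is the one in [1]. It justifies three kinds of cuts by three separate arguments and invokes the Karush–Kuhn–Tucker (KKT) theorem. When an integer vector is repeated, it distinguishes cases according to the subproblem behind each of the two occurrences. We simplify each of these parts. One differentiation along a segment validates all the cuts. One differentiation along a ray replaces the KKT theorem, and with it Farkas' lemma. Finally, we put all iterations in a common form, in which one chain of inequalities handles a repeated vector. The proof uses only elementary calculus and linear algebra, and it applies to every interleaving of pump and OA iterations.

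The ingredients have earlier sources. Lemma 1 of [1] differentiates along a segment to validate one of the three kinds of cuts. The termination argument for Theorem 2 is also that of [1]; in that theorem we simplify only the proof of exactness. Fletcher and Leyffer [4, Theorem 2] deduce the finiteness of classical OA, for convex functions, from the absence of a feasible descent direction, and we use their idea. It also underlies the treatments of Lubin et al. [5, Section 2] and Tamm and Kronqvist [7, Lemma 6]. These works draw the required fact from optimality theory. Our Lemma 2 supplies it by the classical perturbation argument for the Mangasarian–Fromovitz condition [6]. Our contribution is to reduce the whole analysis of [1] to these two computations.

Section 2 introduces the cuts and proves the two lemmas. Section 3 treats the pumps. Section 4 proves Theorem 3 and depends only on Section 2. Section 5 shows that the bounds on the integer variables need not be explicit.

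## 2 The Linear Approximation

Each algorithm starts from a point $\bar z^0\in S$. If $S$ is empty, there is nothing to do. In iteration $i\ge1$, a mixed integer linear program (MILP) yields a point $\hat z^i$ with $\hat x^i$ integer. The algorithm then selects an optimal solution $\bar z^i$ of

$$(FP\text{-}NLP)^i\qquad \min\{\|x-\hat x^i\|_2 : z\in S\}.$$

Like [1], we take for granted that every feasible subproblem encountered has an optimal solution and is solved exactly.

Let $I^k$ be the set of indices $j$ for which $g_j$ is convex or $g_j(\bar z^k)=b_j$. The cuts generated at $\bar z^k$ are

$$g_j(\bar z^k)+\nabla g_j(\bar z^k)^T(z-\bar z^k)\le b_j\qquad (k\ge0,\ j\in I^k),\tag{1}$$

$$(\bar x^k-\hat x^k)^T(x-\bar x^k)\ge0\qquad (k\ge1).\tag{2}$$

Let $P^i$ be the set of $z\in\mathbb Z^{n_1}\times\mathbb R^{n_2}$ that satisfy all the cuts with $k<i$, and put

$$F^i(z)=\max_{0\le k<i}\big[f(\bar z^k)+\nabla f(\bar z^k)^T(z-\bar z^k)\big].$$

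Substituting $x=\hat x^k$ in (2) gives $-\|\bar x^k-\hat x^k\|_2^2\ge0$. Hence, for $1\le k<i$,

$$(\hat x^k,y)\in P^i\quad\Longrightarrow\quad \bar x^k=\hat x^k.\tag{3}$$

Until Section 5, the integer variables are called *bounded* if the constraints include finite lower and upper bounds on $x$. Since (1) reproduces every linear constraint, only finitely many vectors $x$ then occur in the sets $P^i$.

**Lemma 1** *If $S$ is convex, every $z\in S$ satisfies (1) and (2). If $f$ is also convex, then $F^i(z)\le f(z)$ for all $z\in S$ and all $i$.*

*Proof:* For $t\in[0,1]$, the point $z_t=(1-t)\bar z^k+tz$ lies in $S$, and

$$\begin{aligned}
g_j(z_t)&\le(1-t)\,g_j(\bar z^k)+t\,b_j &&(j\in I^k),\\
\|x_t-\hat x^k\|_2^2&\ge\|\bar x^k-\hat x^k\|_2^2 &&(k\ge1),\\
f(z_t)&\le(1-t)f(\bar z^k)+t f(z) &&(f\text{ convex}).
\end{aligned}$$

The first line holds because either $g_j$ is convex or the right-hand side equals $b_j$. The second holds by the choice of $\bar z^k$. All three are equalities at $t=0$. Comparing right derivatives there gives (1), (2) and $\nabla f(\bar z^k)^T(z-\bar z^k)\le f(z)-f(\bar z^k)$. □

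The second lemma involves no convexity.

**Lemma 2** *Let $\bar u$ minimize $\varphi(u)$ subject to finitely many constraints $h_j(u)\le0$, all functions being differentiable, and let $A=\{j:h_j(\bar u)=0\}$. Suppose that some vector $e$ satisfies $\nabla h_j(\bar u)^Te<0$ for all $j\in A$. If $\nabla h_j(\bar u)^Td\le0$ for all $j\in A$, then $\nabla\varphi(\bar u)^Td\ge0$.*

*Proof:* Fix $\eta>0$. The point $\bar u+t(d+\eta e)$ is feasible for all small $t>0$, because the constraints in $A$ have negative derivative in this direction and the others are slack at $\bar u$. By optimality, $\nabla\varphi(\bar u)^T(d+\eta e)\ge0$. Let $\eta\to0$. □

Following [1], the *constraint qualification* at $\bar u$ means that the gradients $\nabla h_j(\bar u)$, $j\in A$, are linearly independent. The linear system $\nabla h_j(\bar u)^Te=-1$, $j\in A$, is then solvable, so Lemma 2 applies.

## 3 Convergence of the Feasibility Pump

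The *enhanced FP* obtains $\hat z^i$ by minimizing $\|x-\bar x^{i-1}\|_1$ over $P^i$. The *basic FP*, defined for convex $g_j$, does the same without the cuts (2). Both stop when the MILP is infeasible, or as soon as some $\bar x^k$ with $k\ge0$ is integer. In the latter case $\bar z^k$ is feasible for MINLP.

**Theorem 1** *Let all $g_j$ be convex. If the basic FP reaches $\bar z^i$ and the constraint qualification for $(FP\text{-}NLP)^i$ holds there, then $\bar x^i$ differs from $\bar x^0,\dots,\bar x^{i-1}$.*

*Proof:* The constraint qualification gives a direction in which all constraints active at $\bar z^i$ have negative derivative. A short step in that direction reaches a point $s$ with $g_j(s)<b_j$ for all $j$.

Suppose that $\bar x^k=\bar x^i$ with $k<i$. Then $\bar z^k$ minimizes $\frac12\|x-\hat x^i\|_2^2$ over $S$. For each constraint active at $\bar z^k$, convexity gives $\nabla g_j(\bar z^k)^T(s-\bar z^k)\le g_j(s)-b_j<0$, and (1) gives $\nabla g_j(\bar z^k)^T(\hat z^i-\bar z^k)\le0$. Lemma 2 with $e=s-\bar z^k$ and $d=\hat z^i-\bar z^k$ yields $-\|\bar x^k-\hat x^i\|_2^2\ge0$. So $\bar x^k$ is integer, and the pump would have stopped at $\bar z^k$. □

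The point $s$ is needed because the hypothesis concerns $\bar z^i$, whereas the cuts are taken at $\bar z^k$, whose $y$-part may differ. The proof in [1] passes over this distinction.

**Theorem 2** *The vectors $\hat x^1,\hat x^2,\dots$ generated by the enhanced FP are distinct. If the integer variables are bounded, the pump stops after finitely many iterations. If moreover $S$ is convex, it returns a feasible solution of MINLP whenever there is one, and otherwise proves infeasibility.*

*Proof:* If $\hat x^i=\hat x^k$ with $k<i$, then $\bar x^k$ is integer by (3), and the pump would have stopped at $\bar z^k$. This proves the first assertion, and the second follows. When $S$ is convex, Lemma 1 places every feasible solution of MINLP in every $P^i$. Thus $P^i$ can be empty only if MINLP is infeasible. □

## 4 Convergence of Outer Approximation with the Feasibility Pump

Fix tolerances $\varepsilon\ge0$ and $\delta>0$. Start with $\bar z^0\in S$ and the bounds $U=+\infty$ and $L=-\infty$. Iteration $i\ge1$ has two steps.

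**Step 1.** Perform either (a) or (b).

(a) If $U-L\le\varepsilon$, stop. Otherwise solve the following program and let $L$ be its value:
$$(OA)^i\qquad\min\{F^i(z): z\in P^i\}.$$

(b) Solve
$$(FP\text{-}OA)^i\qquad \min\{\|x-\bar x^{i-1}\|_1: z\in P^i,\ F^i(z)\le U-\delta\}.$$

If the chosen MILP is infeasible, stop. Otherwise call its solution $\hat z^i$.

**Step 2.** Let $\bar z^i$ solve $(FP\text{-}NLP)^i$. If $\bar x^i=\hat x^i$, replace $\bar y^i$ by an optimal solution of
$$(NLP)^i\qquad\min\{f(\hat x^i,y): g(\hat x^i,y)\le b\}$$
and set $U:=\min\{U,f(\bar z^i)\}$. The point $\bar z^i$ remains optimal for $(FP\text{-}NLP)^i$.

The algorithm of [1, Section 7] is a special case. It starts at an optimum of the continuous relaxation and uses (a), switching to (b) for a few iterations after an infeasible $(NLP)^i$. Following (a), it tries $(NLP)^i$ before projecting. This amounts to Step 2, since $(NLP)^i$ is feasible exactly when the projection distance is zero. It imposes (2) only for the set $K$ of iterations with $\bar x^k\ne\hat x^k$, but in the other iterations (2) reads $0\ge0$. (We take $K$ as defined in the text of [1] and used in its proof. Figure 3 there omits one update of $K$.)

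As in the proof in [1], the constraint qualification for $(NLP)^i$ refers to gradients in its variable $y$. Constraints that become constant once $x$ is fixed, such as the bounds on $x$, may be discarded first.

**Theorem 3** *Let $f$ and $S$ be convex and the integer variables bounded. The functions $g_j$ need not be convex. Suppose that the constraint qualification holds at the optimal solutions of the programs $(NLP)^i$. Then, whatever the choices in Step 1, the algorithm stops after finitely many iterations.*

*If it stops with $U=+\infty$, then MINLP is infeasible. Otherwise it has found a feasible solution whose value $U$ is within $\max\{\varepsilon,\delta\}$ of the optimum. This solution is optimal if $\max\{\varepsilon,\delta\}$ is below a positive threshold that depends only on the instance.*

*Proof:* An infinite run would have $\hat x^i=\hat x^k$ for some $k<i$. By (3), $\bar x^k=\hat x^k$, so $\bar y^k$ solves $(NLP)^k$. Put $d=\hat y^i-\bar y^k$. By (1), $\nabla_y g_j(\bar z^k)^Td\le0$ for every constraint active at $\bar z^k$. Lemma 2 therefore gives $\nabla_y f(\bar z^k)^Td\ge0$, and in Step 1 of iteration $i$ we have

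$$F^i(\hat z^i)\ \ge\ f(\bar z^k)+\nabla_y f(\bar z^k)^Td\ \ge\ f(\bar z^k)\ \ge\ U.$$

Such a point is infeasible in (b), so it comes from (a), and $L\ge U$. The next iteration then stops: the test in (a) succeeds, and the program in (b) is infeasible because $F^{i+1}\ge F^i\ge L\ge U$ on $P^{i+1}\subseteq P^i$. Hence every run is finite.

Now let $z$ be any feasible solution of MINLP. By Lemma 1, $z\in P^i$ and $F^i(z)\le f(z)$ for all $i$. Thus $(OA)^i$ is always feasible and $L\le f(z)$ throughout. A stop in (a) gives $U-\varepsilon\le L\le f(z)$, and a stop in (b) gives $U-\delta<F^i(z)\le f(z)$. Consequently

$$U\le f(z)+\max\{\varepsilon,\delta\}.$$

In particular $U$ is finite whenever MINLP is feasible. By Step 2, a finite $U$ is the value of a feasible point $\bar z^k$.

Finally, $U$ and the optimum both belong to the finite set of values $\inf\{f(x,y):(x,y)\in S\}$, $x\in\mathbb Z^{n_1}$. They coincide if $\max\{\varepsilon,\delta\}$ is smaller than every positive difference between two real numbers in this set. □

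The constraint qualification was used only to produce the vector $e$ of Lemma 2, so the weaker Mangasarian–Fromovitz condition is enough. The gradients must, however, be taken in $y$. The next example, a variant of the disc example of Tamm and Kronqvist [7, Example 1], shows that independence of the full gradients would not suffice.

*Example 1* Consider

$$\min\{4y-3x:\ x^2+y^2\le1,\ -\tfrac65\le x\le\tfrac65,\ -\tfrac65\le y\le\tfrac65,\ x\in\mathbb Z\}.$$

Only the first constraint can be active on $S$, and its full gradient is then nonzero. The continuous optimum $\bar z^0=(\frac35,-\frac45)$ gives the cut $3x-4y\le5$. The unique solution of $(OA)^1$ is $(1,-\frac12)$, so $L=-5$. Step 2 gives $\bar z^1=(1,0)$ and $U=-3$. The only new cut is $x\le1$, which leaves $(1,-\frac12)$ optimal. Since $(NLP)^1$ is feasible, the rule of [1] chooses (a) again. For $\varepsilon<2$ it repeats this iteration forever and misses the optimum $(0,-1)$, of value $-4$. □

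## 5 Convergence When the Bounds Are Implicit

Boundedness of the integer variables could also be understood as boundedness of $x$ on $S$. The MILPs may then have unbounded feasible sets, but the cuts (2) keep their solutions bounded.

**Proposition 1** *In Theorems 2 and 3, the explicit bounds on $x$ can be replaced by the assumption that the projection $X$ of $S$ onto the $x$-space is bounded.*

*Proof:* The proofs need only that $X\cap\mathbb Z^{n_1}$ is finite, which is clear, and that the $\hat x^i$ take finitely many values. Let $D>0$ bound the diameter of $X$, and put $v^i=\hat x^i-\bar x^i$. For $1\le k<i$, the cut (2) evaluated at $\hat x^i$ gives

$$(v^k)^Tv^i\le(v^k)^T(\bar x^k-\bar x^i)\le D\,\|v^k\|_2.$$

If $v^k$ and $v^i$ are both longer than $2D$, the angle between them therefore exceeds $\pi/3$. By compactness of the unit sphere, only finitely many indices $i$ have $\|v^i\|_2>2D$. Hence the integer vectors $\hat x^i=\bar x^i+v^i$ form a bounded, and so finite, set. □
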